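\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Monotonicity Suffices: A Short Proof of\\Finite-Depth Progress for Block Halfspace Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint layer with a fixed inner budget needs a guarantee for a solver that has not converged. Zhu, Zhang, and Hou give one for Convex-SKM-Net, bounding the progress of $T$ dual projected-gradient (PGD) steps on a block of halfspaces. Their proof uses both the monotonicity of PGD and its $O(1/T)$ convergence estimate. We show that monotonicity suffices. After a scalar rescaling, the dual iterates are PGD steps on quadratics that depend affinely on the scale, and a short induction proves the full theorem. The resulting bound is stronger: it approaches its limit geometrically in $T$. One further inequality gives the optimal constant. We also shorten the outer convergence proof and improve its rate constant under Slater's condition by the factor $m/b$, for $m$ constraints and block size $b$.
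\end{abstract}

\section{Introduction}
Neural predictions often need repair before they satisfy convex constraints. Convex-SKM-Net \citep{zhu2026} linearizes the constraints, picks the $b$ most violated halfspaces, and approximates the projection onto their intersection by $T$ steps of dual PGD. Its main theorem \citep[Theorem~4.1]{zhu2026} says that this correction lowers the squared distance to every feasible point by at least
\begin{equation}\label{eq:old}
E\max\{L^{-1},(r+L/T)^{-1}\}.
\end{equation}
Here $E$ is the squared block violation, $1/L$ is the step size, and $r$ is the dual curvature along the violation vector. The two terms have separate proofs. The first follows from the initial step and monotonicity. The second requires a three-point inequality, a telescoping sum, and an optimization over comparison points.

We obtain both terms from monotonicity. We divide the $j$th dual iterate by the coefficient $\tau_j$ that PGD would reach if it were confined to the violation ray. Each rescaled step is then an ordinary PGD step on a quadratic $F_j$, which is affine in $\tau_j$. At scale zero this quadratic never exceeds $E$ on the nonnegative orthant. A point where it has reached $E$ therefore keeps a value of at least $E$ when the scale grows. Neither taking a step nor changing the scale can push the value below $E$, and this gives progress at least $\tau_TE$. This paper provides:

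\noindent\textbf{(1) A proof from monotonicity.} We prove the theorem under its original hypotheses, without a convergence-rate estimate for PGD.

\noindent\textbf{(2) The optimal depth dependence.} The induction improves \eqref{eq:old} to $\tau_TE$. An optional extra step gives $\tau_{2T}E$, which is attained.

\noindent\textbf{(3) A shorter outer analysis.} Following only the largest violation removes the factor $b/m$ from the Slater rate.

\section{Related Work}
We describe the earlier arguments and indicate which ingredients we reuse.

\paragraph{Projected-gradient estimates.}
Monotonicity of PGD is classical \citep{goldstein1964,levitin1966}. The $O(1/T)$ estimate rederived by \citet[Appendix~A.3]{zhu2026} follows the standard argument of \citet[Theorem~3.1]{beck2009}; \citet[Theorem~3.4]{bansal2017} give a compact version with a potential function. These proofs track the distance to a fixed comparison point. Recently, \citet{wei2026} bounded the decrease of finite-depth PGD relative to the best feasible point within the same radius. They rescale displacements from a comparison point inside a weighted sum of interpolation inequalities.

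\paragraph{Early stopping and regularization.}
Up to scaling, our auxiliary quadratics are the dual objective with a decreasing ridge penalty. The link between stopping a gradient method early and ridge regularization is well known \citep[see][]{ali2019}. We are not aware of an earlier use of the induction given here.

\paragraph{Convex feasibility.}
The expansion that turns dual value into distance decrease is that of \citet{zhu2026}; nonnegative combinations of halfspaces also underlie surrogate projection methods \citep{kiwiel1995}. Our outer analysis combines Fej\'er monotonicity \citep{bauschke1996}, the largest-residual argument familiar from subgradient methods \citep{polyak1969}, and the error bound of \citet{robinson1975}. We prove each of these facts where it is used.

\section{Setting: Fixed-Depth Block Repair}\label{sec:setting}
\textbf{Overview.} Let $h_1,\ldots,h_m:\mathbb R^q\to\mathbb R$ be convex, hence continuous, and let $\Omega=\{z:h_i(z)\le0\ \forall i\}$ be nonempty. Convex-SKM-Net treats equalities and a fixed mobility by an affine change of variables. Its guarantees are stated in the resulting Euclidean coordinates, which we also use. Vector inequalities and the positive part $[\cdot]_+$ act coordinatewise.

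\subsection{Halfspace blocks}
Outer iteration $k$ chooses subgradients $a_i\in\partial h_i(z^k)$. When $a_i\ne0$, put
\[
u_i=\frac{a_i}{\|a_i\|},\qquad
s_i(z)=\frac{h_i(z^k)+a_i^\top(z-z^k)}{\|a_i\|}.
\]
When $a_i=0$, the point $z^k$ minimizes $h_i$, so $h_i(z^k)\le0$; put $u_i=0$ and $s_i\equiv0$.

Starting at $z=z^k$, the method makes $S\ge1$ block corrections with these data and calls the result $z^{k+1}$. Each correction selects $b$ indices with the largest scores $[s_i(z)]_+$ at the current point $z$, where $1\le b\le m$. Let $U$ have the selected rows $u_i^\top$, and let $s$ list the selected values $s_i(z)$. The subgradient inequality gives $s_i(z^\star)\le0$ for $z^\star\in\Omega$, that is,
\begin{equation}\label{eq:contain}
s\le U(z-z^\star)\qquad(z^\star\in\Omega).
\end{equation}

\subsection{Dual iteration}
Let $G=UU^\top$, and choose $0<L\le\bar L$ with $G\preceq LI$. The number $L$ may depend on the block, while $\bar L<\infty$ does not. For a depth $T\ge1$, the correction is
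\begin{equation}\label{eq:pgd}
\lambda^0=0,\qquad
\lambda^{j+1}=\left[\lambda^j+\frac{s-G\lambda^j}{L}\right]_+,\qquad
z^+=z-U^\top\lambda^T.
\end{equation}
Twice the final dual value is $c_T=2s^\top\lambda^T-\|U^\top\lambda^T\|^2$.

\section{Theoretical Guarantees}\label{sec:theory}
Write $\delta=[s]_+$ and $E=\|\delta\|^2=s^\top\delta$. When $E>0$, let $r=\delta^\top G\delta/E\in[0,L]$ and define the scales
\begin{equation}\label{eq:tau}
\tau_0=0,\qquad \tau_{j+1}=\tau_j+\frac{1-r\tau_j}{L}.
\end{equation}
Then $1-r\tau_j=(1-r/L)^j\ge0$, so $1/L=\tau_1\le\tau_2\le\cdots$.

\begin{theorem}[Block progress]\label{thm:main}
If $E>0$, then for all $T\ge1$ and $z^\star\in\Omega$,
\[
\|z^+-z^\star\|^2\le\|z-z^\star\|^2-c_T,\qquad
c_T\ge\tau_TE\ge E\max\{L^{-1},(r+L/T)^{-1}\}.
\]
A block with $E=0$ has $\lambda^T=0$ and $c_T=0$, and leaves $z$ unchanged.
\end{theorem}
This is Theorem~4.1 of \citet{zhu2026} with the intermediate bound $\tau_TE$ added.

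\textit{Proof sketch.}
The vector $y^{j+1}=\lambda^{j+1}/\tau_{j+1}$ is a PGD step from $y^j=\lambda^j/\tau_j$ on
\[
F_j(y)=2s^\top y-\|y\|^2+\tau_j\bigl(r\|y\|^2-y^\top Gy\bigr).
\]
The first two terms total at most $E$ for $y\ge0$. Thus $F_j(y)\ge E$ forces the coefficient of $\tau_j$ to be nonnegative, and induction gives $F_T(y^T)\ge E$. Finally, $c_T\ge\tau_TF_T(y^T)$. The complete proof is in Appendix~\ref{app:main}.

\begin{corollary}[Outer convergence and Slater rate]\label{cor:outer}
Fix $S,T\ge1$, and suppose that the subgradients chosen at violated rows have norm at most $M$, where $0<M<\infty$. Then $z^k$ converges to a feasible point, and the sequence is constant if $z^0\in\Omega$. Suppose also that $z^0\notin\Omega$ and that $\max_ih_i(\bar z)\le-\sigma<0$ for some $\bar z$. Then $d_k=\operatorname{dist}(z^k,\Omega)$ obeys
\[
d_K^2\le(1-\gamma_*)^Kd_0^2,\qquad
\gamma_*=\frac1{\bar L\kappa^2}\in(0,1],\qquad
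\kappa=\frac{M\|z^0-\bar z\|}{\sigma}.
\]
\end{corollary}
This implies Corollary~4.2 of \citet{zhu2026}, whose constant is $\gamma=(b/m)\gamma_*$.

\textit{Proof sketch.}
The first block of each outer iteration contains a row with the largest score. Slater's condition bounds $d_k$ by $\kappa$ times that score. See Appendix~\ref{app:outer}.

\begin{proposition}[Optimal constant]\label{prop:sharp}
If $E>0$, then $c_T\ge\tau_{2T}E$. For any $E>0$, $L>1$, and $0<r\le L$, some feasible block with unit rows and these parameters attains equality for all $T$.
\end{proposition}
\textit{Proof sketch.}
The same invariant gives $\|y^T\|^2\ge E$, which bounds the term dropped in $c_T\ge\tau_TF_T(y^T)$. See Appendix~\ref{app:sharp}. The preceding results do not depend on this refinement.

\section{Comparison with the Earlier Proof}
Table~\ref{tab:compare} lists the ingredients of the two proofs. The rescaling identity and a sign observation replace the whole convergence-rate analysis of PGD.

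\begin{table}[!htbp]
\centering
\caption{Ingredients for the block theorem (top) and the outer rate (bottom).}\label{tab:compare}
\begin{tabular}{@{}lcc@{}}\toprule
Ingredient & \citet{zhu2026} & This paper\\\midrule
Expansion of the squared distance & yes & yes\\
Monotonicity of one PGD step & yes & yes\\
Three-point inequality & yes & no\\
Telescoping to the $O(1/T)$ estimate & yes & no\\
Optimization over comparison points & yes & no\\
Separate dual estimates for the two terms & yes & no\\
Rescaling identity and sign observation & no & yes\\\midrule
Fej\'er monotonicity and Slater error bound & yes & yes\\
Share of the total violation held by a block & yes & no\\\bottomrule
\end{tabular}
\end{table}

For $r>0$, both depth bounds tend to $E/r$, which is twice the best dual value on the ray through $\delta$. At $r=L/2$ and $T=10$, \eqref{eq:old} certifies the fraction $5/6$ of this limit. Theorem~\ref{thm:main} certifies $1-2^{-10}$, and Proposition~\ref{prop:sharp} certifies $1-2^{-20}$. The appendix of \citet{zhu2026} contains further results, including amplified steps and comparisons with exact block projection. These lie outside their main theorem, and we do not revisit them.

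\section{Conclusion}
Finite-depth progress of block halfspace corrections follows from the monotonicity of a single PGD step, applied to rescaled iterates. The same invariant determines the optimal dependence on depth. Under Slater's condition, the outer rate has no explicit dependence on the number of constraints.

\appendix
\section{Complete Proofs}

\subsection{Block progress from monotonicity}\label{app:main}
\begin{lemma}[Monotonicity of one step]\label{lem:mono}
Let $F(y)=2s^\top y-y^\top Hy$, where $H$ is symmetric, $H\preceq\ell I$, and $\ell>0$. If $y\ge0$, then $F([y+(s-Hy)/\ell]_+)\ge F(y)$.
\end{lemma}
\begin{proof}
Put $g=s-Hy$ and $d=[y+g/\ell]_+-y$. Each $d_i$ lies between $0$ and $g_i/\ell$, so $g^\top d\ge\ell\|d\|^2$. Hence $F(y+d)-F(y)=2g^\top d-d^\top Hd\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:contain} and $\lambda^T\ge0$,
\[
\|z-z^\star\|^2-\|z^+-z^\star\|^2
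=2(\lambda^T)^\top U(z-z^\star)-\|U^\top\lambda^T\|^2\ge c_T.
\]
If $E=0$, then $s\le0$ and every $\lambda^j$ vanishes. Assume $E>0$, and set
\[
H_j=(1-r\tau_j)I+\tau_jG,\qquad F_j(y)=2s^\top y-y^\top H_jy.
\]
For $j\ge1$, put $y^j=\lambda^j/\tau_j\ge0$. By \eqref{eq:tau}, $L\tau_{j+1}I-H_j=\tau_j(LI-G)\succeq0$. Substituting this identity into \eqref{eq:pgd} gives
\begin{equation}\label{eq:rescaled}
y^{j+1}=\left[y^j+\frac{s-H_jy^j}{L\tau_{j+1}}\right]_+,
\end{equation}
so $F_j(y^{j+1})\ge F_j(y^j)$ by Lemma~\ref{lem:mono}.

We claim that $F_j(y^j)\ge E$ for all $j\ge1$. Equality holds for $j=1$, since $y^1=\delta$ and $\delta^\top H_1\delta=E$. For every $y\ge0$,
\begin{equation}\label{eq:ceiling}
F_0(y)\le2\delta^\top y-\|y\|^2\le E.
\end{equation}
If the claim holds at $j$, we therefore have $F_0(y^{j+1})\le E\le F_j(y^{j+1})$. The value $F_i(y^{j+1})$ is an affine function of $\tau_i$, and its slope is nonnegative because $\tau_0<\tau_j$. As $\tau_{j+1}\ge\tau_j$, we get $F_{j+1}(y^{j+1})\ge E$, which proves the claim. Consequently,
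\begin{equation}\label{eq:final}
c_T=\tau_T\bigl(F_T(y^T)+(1-r\tau_T)\|y^T\|^2\bigr)\ge\tau_TE.
\end{equation}
Finally, $\tau_T\ge\tau_1=1/L$. Each of the first $T$ increments in \eqref{eq:tau} is at least $(1-r\tau_T)/L$, so $\tau_T\ge T(1-r\tau_T)/L$. This is $\tau_T\ge(r+L/T)^{-1}$.
\end{proof}

\subsection{Outer convergence from the largest violation}\label{app:outer}
\begin{proof}[Proof of Corollary~\ref{cor:outer}]
Let $v_k=\max_i[h_i(z^k)]_+$. The first block at $z^k$ contains a row with the largest score, and this score is at least $v_k/M$. That block thus has $E\ge v_k^2/M^2$. By Theorem~\ref{thm:main}, it has $c_T\ge E/\bar L$, and the remaining blocks have $c_T\ge0$. Hence
\begin{equation}\label{eq:fejer}
\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\frac{v_k^2}{\bar LM^2}
\qquad(z^\star\in\Omega).
\end{equation}
It follows that $(z^k)$ is bounded and $v_k\to0$. By continuity, the sequence has a cluster point in $\Omega$. Taking this point as $z^\star$ in \eqref{eq:fejer} shows that it is the limit. If $z^0\in\Omega$, taking $z^\star=z^0$ shows that the sequence is constant.

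Now assume $z^0\notin\Omega$ and Slater's condition, and put $t=v_k/(v_k+\sigma)$. Convexity gives $h_i((1-t)z^k+t\bar z)\le(1-t)v_k-t\sigma=0$ for all $i$. Using \eqref{eq:fejer} with $z^\star=\bar z$, we obtain
\[
d_k\le t\|z^k-\bar z\|\le\frac{v_k}{\sigma}\|z^0-\bar z\|=\frac{\kappa v_k}{M}.
\]
With $z^\star$ the feasible point nearest to $z^k$, \eqref{eq:fejer} now gives $d_{k+1}^2\le(1-\gamma_*)d_k^2$. Since $d_0>0$, the case $k=0$ forces $\gamma_*\le1$, and iterating proves the rate.
\end{proof}

\subsection{The optimal constant}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $j\ge1$, and write $y=y^j$ and $\ell=L\tau_{j+1}\ge1$. By \eqref{eq:rescaled}, $\ell y^{j+1}\ge\ell y+s-H_jy$. Since $y\ge0$,
\begin{align*}
\ell\|y^{j+1}\|^2
&\ge2\ell y^\top y^{j+1}-\ell\|y\|^2
\ge\ell\|y\|^2+2s^\top y-2y^\top H_jy\\
&=(\ell-1)\|y\|^2+2F_j(y)-F_0(y)
\ge(\ell-1)\|y\|^2+E.
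\end{align*}
The last step uses $F_j(y^j)\ge E$ and \eqref{eq:ceiling}. Starting from $\|y^1\|^2=E$, induction gives $\|y^T\|^2\ge E$. The identity in \eqref{eq:final} then yields
\[
c_T\ge\tau_T\bigl(1+(1-r/L)^T\bigr)E=\tau_{2T}E,
\]
where we used $\tau_j=L^{-1}\sum_{i=0}^{j-1}(1-r/L)^i$.

If $s\ge0$ and $Gs=rs$, then $y^j=s$ for all $j\ge1$, and equality holds. Given $E>0$, $L>1$, and $0<r\le L$, choose an integer $b>\max\{1,r\}$ with $(b-r)/(b-1)\le L$. With $\mathbf 1\in\mathbb R^b$ the all-ones vector, set
\[
G=\frac{b-r}{b-1}I+\frac{r-1}{b-1}\mathbf 1\mathbf 1^\top,\qquad
U=G^{1/2},\qquad s=\sqrt{E/b}\,\mathbf 1.
\]
The eigenvalues $r$ and $(b-r)/(b-1)$ of $G$ lie in $(0,L]$, its diagonal entries equal one, and $Gs=rs$. Thus $U$ is invertible and has unit rows. The system $Uz+s\le0$, with $m=q=b$, is feasible and produces the required block at $z=0$.
\end{proof}

\end{document}
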